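# The minrank and the Shannon capacity of graphs with short index codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minrank of a graph $G$ over a field is the length of its shortest linear index code over that field. Lubetzky and Stav showed that the minrank, and even the Shannon capacity, can be far larger than the length $\ell(G)$ of the shortest unrestricted index code. As functions of $\ell(G)$, their gaps are quasi-polynomial. We study how large these gaps can be.

We prove that a graph of minrank $d$ over $GF(q)$ has minrank at most $5q^{d/2}$ over every field. For fixed $q$, this is the right order of magnitude over every field of characteristic $0$. For $q=2$, it is the right order over every field of characteristic other than $2$, and is attained by the symplectic graphs, whose minrank over these fields we determine exactly. We also construct graphs with $\ell(G)\le k$ for which linear codes over every field, including vector-linear codes, need $\Omega(2^{k/3})$ symbols per message symbol.

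Finally, we construct graphs with $\ell(G)\le k$ and Shannon capacity $2^{\Omega(k/\log k)}$. The capacity of such a graph is always at most $2^k$.

## 1 Introduction

Index coding, introduced by Birk and Kol [5], asks how a single broadcast can serve many receivers, each of which already holds part of the data. We use the formulation of Bar-Yossef, Birk, Jayram and Kol [3].

**Definition 1** (**index code**). *Let $G$ be a directed graph on $[n]$. A sender holds $x\in\{0,1\}^n$. The receiver $R_i$ wants $x_i$, and knows $x_j$ whenever $(i,j)$ is an edge. An* index code *of length $\ell$ is a map $E:\{0,1\}^n\to\{0,1\}^\ell$ such that, for all $x$ and $i$, the word $E(x)$ and the bits known to $R_i$ determine $x_i$. The least such length is denoted by $\ell(G)$.*

**Example:** It is folklore that any code can be made linear at an exponential cost. Let $e_i$ be the $i$-th unit vector. If $E(e_i)=E(e_j)$ with $i\ne j$, then $R_i$ must know $x_j$, since otherwise it could not tell these two inputs apart. Thus $i\mapsto E(e_i)$ partitions $G$ into at most $2^{\ell}$ cliques. Broadcasting the sum of each clique is a linear code, over any field.

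It was conjectured in [3] that linear codes over $GF(2)$ are always optimal. Lubetzky and Stav [18] disproved this with $n$-vertex graphs whose linear codes over $GF(2)$ have length $n^{1-o(1)}$, while
$$\ell(G)\le\exp\big(O(\sqrt{\log n\log\log n})\big).$$
The short code is linear over a field of another characteristic. They also gave graphs with the same bound on $\ell(G)$ and Shannon capacity at least $\sqrt n$, which rules out short linear codes over every field. Blasiak, Kleinberg and Lubetzky [6] later obtained a polynomial gap for vector-linear codes.

Expressed in terms of $\ell=\ell(G)$, both lower bounds of [18] are $\exp(\Omega(\log^2\ell/\log\log\ell))$, whereas the example gives an upper bound of $2^\ell$. This paper is about the range between these bounds.

### 1.1 Definitions, notations and background

An undirected graph is regarded as a directed graph with edges in both directions. A matrix $A$ over a field $\mathbb K$ *represents* $G$ if its diagonal entries are non-zero and $A_{ij}=0$ for all non-edges $(i,j)$ with $i\neq j$. The least rank of such a matrix is $\mathrm{minrk}_{\mathbb K}(G)$, and we write $\mathrm{minrk}_q$ when $\mathbb K=GF(q)$. This is the number of field symbols in an optimal linear index code over $\mathbb K$ (see [3, 18]).

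The blow-up $G[t]$ replaces every vertex by $t$ pairwise non-adjacent copies. A vector-linear code for $G$ with blocks of $t$ symbols is the same as a linear code for $G[t]$. The *join* of two graphs is their disjoint union together with all edges between them.

For undirected $G$, let $G^s$ be the $s$-th strong power, in which distinct tuples are adjacent iff they are equal or adjacent in each coordinate. The Shannon capacity is $c(G)=\sup_s\alpha(G^s)^{1/s}$, where $\alpha$ is the independence number. Haemers' bound [11] and the example above give
$$c(G)\le \mathrm{minrk}_{\mathbb K}(G)\le 2^{\ell(G)}. \tag{1}$$

The following class contains the codes used in the main theorems of [18].

**Definition 2** (**group code**). *A* group code *of order $M$ for $G$ assigns to each vertex $i$ an element $g_i$ of an abelian group of order $M$, so that $g_i$ lies outside the subgroup $H_i$ generated by $\{g_j: j\ne i,\ (i,j)\notin E(G)\}$.*

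The sender broadcasts $\sum_jx_jg_j$. After subtracting the terms it knows and reducing modulo $H_i$, the receiver $R_i$ is left with $x_ig_i+H_i$, which determines $x_i$. Hence
$$\ell(G)\le\lceil\log_2M\rceil. \tag{2}$$
If $A$ represents $G$ over $GF(q)$ and has rank $d$, then its columns form a group code of order $q^d$ in the column space. Indeed, the $i$-th coordinate vanishes on $H_i$ but not on the $i$-th column.

### 1.2 New results

Our first result compares the minranks of one graph over two fields. Let
$$f_{q,\mathbb K}(d)=\max\{\mathrm{minrk}_{\mathbb K}(G):\ \mathrm{minrk}_q(G)\le d\},$$
where $G$ ranges over directed graphs with any number of vertices.

**Theorem 1.1.** *Let $q$ be a power of a prime $p$, let $\mathbb K$ be a field of characteristic other than $p$, and let $d\ge1$. Then:*

1. *$f_{q,\mathbb K}(d)\le 5q^{d/2}$.*
2. *If $q=2$ or $\mathbb K$ has characteristic $0$, then $f_{q,\mathbb K}(d)\ge\frac1{2q}\,q^{d/2}$.*
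3. *In all cases, $f_{q,\mathbb K}(d)\ge\frac1{8p}\,p^{d/p}$.*

*The lower bounds are attained by explicit undirected graphs.*

Thus, in the cases of Item 2, the worst-case cost of changing the field is $\Theta(q^{d/2})$ for fixed $q$. The upper bound holds for all group codes. For $q=2$ we use the symplectic graph on $4^m-1$ vertices. Its minrank over $GF(2)$ is at most $2m+1$, and we show that its minrank over every field of another characteristic is exactly $2^m+1$.

The lower bounds of [18] rest on the inequality $\mathrm{minrk}_{\mathbb K}(G)\,\mathrm{minrk}_{\mathbb K}(\overline G)\ge n$. Combined with the Frankl–Wilson bound on orthogonal $\pm1$-vectors [9], that inequality also yields an exponential gap between two fields, with a much smaller exponent; see Haviv [13] for arguments of this type. What Theorem 1.1 adds is the upper bound and, in the cases of Item 2, the exact exponent.

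The same graphs give a separation from all fields at once.

**Theorem 1.2.** *For every integer $k\ge3$ there is an explicit undirected graph $G$ on at most $2^k$ vertices such that:*

1. *$\ell(G)\le k$.*
2. *For every field $\mathbb K$ and every $t\ge1$, we have $\mathrm{minrk}_{\mathbb K}(G[t])\ge t\,2^{k/3}/35$. If $\mathbb K$ does not have characteristic $2$, then $\mathrm{minrk}_{\mathbb K}(G[t])\ge t\,2^{k/2-1}$.*

By (1), this is optimal up to the constants in the exponents. Our last result shows that the Shannon capacity also comes close to the limit set by (1).

**Theorem 1.3.** *For every sufficiently large integer $k$ there is an explicit undirected graph $H$ on $2^{(1/4+o(1))k}$ vertices such that:*

1. *$H$ has a group code of order at most $2^k$, so $\ell(H)\le k$.*
2. *$c(H)\ge 2^{(1/8-o(1))\,k/\log_2k}$.*

The largest possible value of $\log c(G)$, given $\ell(G)\le k$, is therefore determined up to a factor of $O(\log k)$. Large capacities have been obtained by combining graphs of small minrank over several prime fields [1, 2, 7, 21]; see also [10]. To our knowledge, no bound close to exponential in $\ell(G)$ appears in the literature.

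### 1.3 Techniques

For the upper bound, we write each group element as a sum of two elements from sets of size about $\sqrt M$. This turns the messages into the edges of a bipartite graph, whose incidence matrix serves as a linear code over every field.

Our lower bounds on the minrank do not use the complement graph. A group of diagonal matrices acts on the space containing the rows of a representing matrix. Each row satisfies a linear relation with its images under a small subgroup. We show that a row space of small dimension cannot support so many relations.

The tools for this are adapted from elsewhere:

- an extremal-subspace argument in the manner of Harder and Narasimhan [12];
- random restrictions, as used for locally decodable codes [15, 20], with the sampling estimate of Karger, Klein and Tarjan [14];
- in characteristic $0$, the scaling of Barthe [4] and Forster [8].

We prove the versions that we need.

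Theorem 1.3 uses a diagonal independent set, as in [1]. Joins of graphs defined by squared distances on an integer grid also appear in the work of Chen, Chen, Liang, Mao and Zuoning [7]. The new point is to replace prime fields by the ring $\mathbb Z_{2^h}$. Over this ring, the exact power of $2$ dividing a squared distance can be tested at a cost linear in the dimension.

### 1.4 Organization

Section 2 proves Theorem 1.1, and Section 3 derives Theorem 1.2. Section 4, which can be read independently, proves Theorem 1.3. Section 5 lists open problems.

## 2 The minrank over two fields

### 2.1 Proof of Theorem 1.1

The upper bound comes from the following proposition, proved in Subsection 2.2.

**Proposition 2.1.** *If $G$ has a group code of order $M$, then $\mathrm{minrk}_{\mathbb K}(G)\le5\sqrt M$ for every field $\mathbb K$.*

The lower bounds use two classical families of graphs (cf. Peeters [19]).

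Let $Q=2^m$. The *symplectic graph* $S_m$ has the non-zero vectors of $GF(Q)^2$ as its vertices. Put
$$\langle x,y\rangle=\mathrm{Tr}(x_1y_2+x_2y_1)\in GF(2),$$
and let distinct $x,y$ be adjacent iff $\langle x,y\rangle=0$. This form is symmetric and non-degenerate over $GF(2)$, and $\langle x,x\rangle=0$. The matrix $(1+\langle x,y\rangle)$ represents $S_m$ over $GF(2)$, and the $Q+1$ lines through the origin partition $S_m$ into cliques. Thus, for every field $\mathbb K$,
$$\mathrm{minrk}_2(S_m)\le2m+1,\qquad \mathrm{minrk}_{\mathbb K}(S_m)\le2^m+1. \tag{3}$$

**Proposition 2.2.** *Let $\mathbb K$ have characteristic other than $2$. Then $\mathrm{minrk}_{\mathbb K}(S_m[t])>t\,2^m$ for all $m,t\ge1$. In particular, $\mathrm{minrk}_{\mathbb K}(S_m)=2^m+1$.*

For the second family, equip $GF(q)^d$ with the standard dot product. Choose one non-zero vector on each line through the origin, and keep those with $\langle x,x\rangle\ne0$. These are the vertices of $P_q(d)$, and distinct $x,y$ are adjacent iff $\langle x,y\rangle\ne0$. The Gram matrix shows that $\mathrm{minrk}_q(P_q(d))\le d$.

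Given $x_2,\dots,x_d$, at most two values of $x_1$ make $\langle x,x\rangle$ vanish, and only one does if $q$ is even. The number $n$ of vertices therefore satisfies
$$\tfrac12\,q^{d-1}\le n\le\frac{q^d-1}{q-1}. \tag{4}$$

**Proposition 2.3.** *Let $d\ge1$.*

1. *If $p$ is prime and $\mathbb K$ has characteristic other than $p$, then $\mathrm{minrk}_{\mathbb K}(P_p(d)[t])\ge t\,p^{d/p}/(8p)$ for all $t\ge1$.*
2. *If $\mathbb K$ has characteristic $0$, then $\mathrm{minrk}_{\mathbb K}(P_q(d))\ge q^{d/2}/(2q)$ for every prime power $q$.*

These two propositions are proved in Subsections 2.4 and 2.5.

We now deduce Theorem 1.1. Item 1 follows from Proposition 2.1, since $\mathrm{minrk}_q(G)\le d$ gives a group code of order at most $q^d$. For Item 2 with $q=2$ and $d\ge3$, take $S_m$ with $m=\lfloor(d-1)/2\rfloor$; for $d\le2$ a single vertex suffices. In characteristic $0$, take $P_q(d)$. For Item 3, take $P_p(d)$, whose Gram matrix also represents it over $GF(q)$. ∎

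### 2.2 Proof of Proposition 2.1

We first find subsets $S,T$ of the group such that $S+T$ is the whole group and $|S|+|T|\le5\sqrt M$. Such decompositions are well known (cf. [16]).

We have $M\ge2$, since $g_i\neq0$. Write the group as $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_s}$, and let $j$ be the least index with $n_1\cdots n_j>\sqrt M$. Put $L=n_1\cdots n_{j-1}$ and $u=\lfloor\sqrt M/L\rfloor$. Then $1\le u<n_j$ and $\sqrt M/2\le Lu\le\sqrt M$.

Let $S$ consist of the elements whose $j$-th coordinate lies in $\{0,\dots,u-1\}$ and whose later coordinates vanish. Let $T$ consist of the elements whose earlier coordinates vanish and whose $j$-th coordinate is one of the multiples of $u$ in $\{0,\dots,n_j-1\}$. Then $S+T$ is the whole group, and
$$|S|=Lu\le\sqrt M,\qquad |T|=\Big\lceil\frac{n_j}u\Big\rceil\frac M{Ln_j}\le\frac{2M}{Lu}\le4\sqrt M.$$

For each vertex $v$, write $g_v=s_v+t_v$ with $s_v\in S$ and $t_v\in T$. Define a matrix over $\mathbb K$ by
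$$B_{uv}=\mathbf 1[\,s_v\in s_u+H_u\,]-\mathbf 1[\,-t_v\in s_u+H_u\,].$$
Since $g_u\notin H_u$, we have $B_{uu}=1$. If $v\ne u$ and $(u,v)$ is not an edge, then $g_v\in H_u$. In that case $s_v$ and $-t_v$ lie in the same coset of $H_u$, so $B_{uv}=0$. Hence $B$ represents $G$.

Column $v$ of $B$ is the difference of a vector depending only on $s_v$ and a vector depending only on $t_v$. The rank of $B$ is therefore at most $|S|+|T|$. ∎

### 2.3 Sparse subspaces

This subsection sets up the proofs of Propositions 2.2 and 2.3. Let $G$ be $S_m$ or $P_q(d)$, let $X$ be its vertex set, and let $\Gamma\supset X$ be the ambient vector space. Let $p$ be the characteristic of $\Gamma$, and let $\mathbb K$ have a different characteristic.

Extending a field does not change the rank of a matrix, so we may take $\mathbb K$ to be algebraically closed. Fix a non-trivial character $\psi$, with values in $\mathbb K^*$, of the additive group in which the form $\langle\cdot,\cdot\rangle$ takes its values.

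Let $V=\bigoplus_{x\in X}V_x$, where $V_x=\mathbb K^t$. For $b\in\Gamma$, let $D_b$ be the operator that multiplies $V_x$ by $\psi(\langle b,x\rangle)$. Then $D_bD_{b'}=D_{b+b'}$. A subspace is *invariant* if every $D_b$ preserves it. The projection onto $V_x$ equals
$$|\Gamma|^{-1}\sum_{b}\psi(-\langle b,x\rangle)D_b,$$
so every invariant subspace $W$ satisfies $W=\bigoplus_x(W\cap V_x)$.

Let $A$ represent $G[t]$ over $\mathbb K$, and let $C\subset V$ be its row space. For $a\in X$, let $F_a\subset C$ be the span of the $t$ rows indexed by the copies of $a$. Then $F_a$ projects onto $V_a$, and it projects to zero in $V_x$ whenever $x\neq a$ is not adjacent to $a$.

Once an invariant subspace $W$ has been chosen, a bar denotes the image in $\overline V=V/W$. The space $\overline{F_a}$ maps onto $V_a/(W\cap V_a)$, and so
$$\sum_{a\in X}\dim\overline{F_a}\ \ge\ \dim\overline V. \tag{5}$$

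Call a subspace $N\subset\overline V$ *$\theta$-sparse* if $\dim(N\cap U)\le\theta\dim U$ for every invariant subspace $U\subset\overline V$. Sparseness can be arranged by passing to a quotient.

**Lemma 2.4.** *Let $N$ be a subspace of $V$.*

1. *For every $\theta>0$ there is an invariant $W$ with $\dim W\le\theta^{-1}\dim N$ such that $\overline N$ is $\theta$-sparse.*
2. *There is an invariant $W\ne V$ such that $\delta=\dim\overline N/\dim\overline V$ is at most $\dim N/\dim V$, and $\overline N$ is $\delta$-sparse.*

*Proof.* For Item 1, choose an invariant $W$ maximizing $\dim(N\cap W)-\theta\dim W$. Comparison with the zero subspace gives the bound on $\dim W$. An invariant subspace of $\overline V$ has the form $U=W'/W$ with $W'$ invariant. By maximality,
$$\dim(\overline N\cap U)=\dim(N\cap W')-\dim(N\cap W)\le\theta\dim U.$$

For Item 2, choose an invariant $W\ne V$ minimizing $\delta$. Comparison with the zero subspace gives the bound on $\delta$. If $U\ne\overline V$ is invariant, then minimality, applied to $\overline V/U$, gives
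$$\dim\overline N-\dim(\overline N\cap U)\ge\delta(\dim\overline V-\dim U).$$
Thus $\dim(\overline N\cap U)\le\delta\dim U$. For $U=\overline V$ this holds with equality. ∎

On average, the images of a sparse subspace have small intersection with any fixed subspace, invariant or not.

**Lemma 2.5.** *If $N\subset\overline V$ is $\theta$-sparse, then every subspace $U\subset\overline V$ satisfies*
$$\sum_{b\in\Gamma}\dim(U\cap D_bN)\le\theta\,|\Gamma|\dim U.$$

*Proof.* Let $\varphi(U)$ be the left side minus the right side. For any subspaces $U,U',Z$,
$$\dim((U+U')\cap Z)+\dim(U\cap U'\cap Z)\ge\dim(U\cap Z)+\dim(U'\cap Z),$$
with equality when $Z=\overline V$. Hence $\varphi(U+U')+\varphi(U\cap U')\ge\varphi(U)+\varphi(U')$. In particular, the sum of two maximizers of $\varphi$ is a maximizer.

Let $U^*$ be a maximizer of largest dimension. Since $\varphi(D_bU^*)=\varphi(U^*)$, the space $U^*+D_bU^*$ is also a maximizer, and so it equals $U^*$. Thus $U^*$ is invariant, and
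$$\varphi(U^*)=|\Gamma|\big(\dim(U^*\cap N)-\theta\dim U^*\big)\le0.$$ ∎

### 2.4 Proof of Proposition 2.2

The graph $S_1$ consists of three isolated vertices, so assume that $Q=2^m\ge4$. Here $|\Gamma|=Q^2$, $X=\Gamma\setminus\{0\}$ and $\psi(z)=(-1)^z$.

Suppose that $\dim C\le tQ$. Apply Item 2 of Lemma 2.4 to $C$. The resulting $\overline C$ is $\delta$-sparse, where
$$\delta=\frac{\dim\overline C}{\dim\overline V}\le\frac Q{Q^2-1}.$$

Every vector in $F_a$ is supported on vertices $x$ with $\langle a,x\rangle=0$, so it is fixed by $D_a$. It follows that $\overline{F_a}\subset\overline C\cap D_a\overline C$ for all $a\in X$. Adding the term $b=0$, and using (5) and Lemma 2.5, we get
$$\dim\overline C+\dim\overline V\ \le\ \sum_{b\in\Gamma}\dim(\overline C\cap D_b\overline C)\ \le\ \delta\,Q^2\dim\overline C.$$
Dividing by $\dim\overline V$ gives $Q^2\delta^2-\delta-1\ge0$.

The function $y\mapsto Q^2y^2-y-1$ is convex and is negative at $0$. At $y=Q/(Q^2-1)$ it equals
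$$\frac{-Q^3+2Q^2+Q-1}{(Q^2-1)^2},$$
which is negative for $Q\ge4$. It is therefore negative at $\delta$, a contradiction. The exact value for $t=1$ now follows from (3). ∎

**Remark 2.6:** For $m=3$ and $\mathbb K=\mathbb R$, the value $9$ also follows from the product inequality quoted in Subsection 1.2 and the orthogonal representation by the root system $E_7$ used in [17].

### 2.5 Proof of Proposition 2.3

Write $n=|X|$, $M=|\Gamma|$ and $\dim C=rt$. Note that $r\ge1$. In both parts we use the fact that the vectors of $F_a$ vanish at every $x$ with $\langle a,x\rangle=0$.

**Proof of Item 1.** Here $q=p$. If $\langle a,x\rangle\ne0$, then $\sum_{\lambda\in GF(p)}\psi(\lambda\langle a,x\rangle)=0$. Hence, for all $f\in F_a$ and $b\in\Gamma$,
$$D_bf=-\sum_{\lambda\ne0}D_{b+\lambda a}f. \tag{6}$$

Let $R\subset\Gamma$ contain each element independently with probability $\rho=n/(4Mr)$, and put $N=\sum_{b\in R}D_bC$. Then
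$$\mathbb E\dim N\le\rho Mrt=nt/4.$$
For subspaces $U,Z$, write $\dim(U\mid Z)=\dim(U+Z)-\dim Z$. We estimate the quantity
$$\Delta=\sum_{b\in\Gamma}\sum_{a\in X}\dim(D_bF_a\mid N)$$
in two ways.

For the upper bound, fix $b$. Let $I$ be the set of $a\in X$ such that $b+\lambda a\in R$ for all $\lambda\ne0$. Distinct vertices span distinct lines, so each vertex belongs to $I$ independently, with probability $\rho^{p-1}$. For $J\subset X$ write $F_J=\sum_{a\in J}F_a$. By (6), $D_bF_I\subset N$, and therefore
$$\dim(D_bF_a\mid N)\le u_a,\qquad\text{where } u_a=\dim(F_a\mid F_{I\setminus\{a\}}).$$

Adding the spaces $F_a$, $a\in I$, one at a time shows that $\sum_{a\in I}u_a\le\dim F_I\le rt$. Moreover, $u_a$ is independent of the event $a\in I$. Taking expectations gives $\rho^{p-1}\sum_a\mathbb E u_a\le rt$. Summing over $b$, we obtain
$$\mathbb E\Delta\le Mrt/\rho^{p-1}. \tag{7}$$

For the lower bound, fix $R$ and apply Item 1 of Lemma 2.4 to $N$ with $\theta=1/2$. Then $\dim\overline V\ge nt-2\dim N$. Passing to a quotient cannot increase $\dim(U\mid Z)$, so Lemma 2.5 gives, for each $a$,
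$$\sum_b\dim(D_bF_a\mid N)\ \ge\ \sum_b\Big(\dim\overline{F_a}-\dim(\overline{F_a}\cap D_{-b}\overline N)\Big)\ \ge\ \frac M2\dim\overline{F_a}.$$
By (5), it follows that $\Delta\ge\frac M2(nt-2\dim N)$. Thus $\mathbb E\Delta\ge Mnt/4$.

Comparing this with (7) gives $n/4\le r(4Mr/n)^{p-1}$, that is,
$$r\ge\frac n{4M}\,M^{1/p}.$$
Since $M=p^d$ and $n\ge M/(2p)$ by (4), Item 1 follows. ∎

**Proof of Item 2.** Here $t=1$. The entries of $A$ generate a finitely generated field of characteristic $0$, and such a field embeds in $\mathbb C$. We may thus assume that $\mathbb K=\mathbb C$.

The invariant subspaces are now the coordinate subspaces. By Item 2 of Lemma 2.4, there is a non-empty $Y\subset X$ such that the restriction $\overline C\subset\mathbb C^Y$ has dimension $\delta|Y|$, with $\delta\le r/n$, and
$$\dim(\overline C\cap\mathbb C^T)\le\delta|T|\qquad\text{for all }T\subset Y. \tag{8}$$
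The row of each $a\in Y$ has a non-zero restriction to $Y$, so $\delta>0$.

**Claim 2.7.** *For every $\theta>\delta$ there is a positive diagonal matrix $\Lambda$ such that the orthogonal projection $\Pi$ onto $\Lambda\overline C$ has $\Pi_{xx}\le\theta$ for all $x\in Y$.*

*Proof.* Let $v_x$, $x\in Y$, be the columns of a matrix whose rows form a basis of $\overline C$. For $z\in(-\infty,0]^Y$ define
$$\Phi(z)=\log\det\Big(\sum_xe^{z_x}v_xv_x^*\Big)-\theta\sum_xz_x.$$

Choose a basis $B$ among the columns greedily, in decreasing order of $z_x$. For $y\ge0$, let $T_y=\{x:z_x<-y\}$. Then
$$|B\cap T_y|=\dim(\overline C\cap\mathbb C^{T_y})\le\delta|T_y|$$
by (8). Integrating over $y$ gives $\sum_{x\in B}|z_x|\le\delta\sum_x|z_x|$. By the Cauchy–Binet formula,
$$\Phi(z)\ge(\theta-\delta)\sum_x|z_x|-O(1),$$
where the constant does not depend on $z$. Hence $\Phi$ attains its minimum.

At the minimum, every coordinate may be decreased, so $\partial\Phi/\partial z_x\le0$. For $\Lambda=\mathrm{diag}(e^{z_x/2})$, this derivative equals $\Pi_{xx}-\theta$. ∎

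Fix $\theta>\delta$ and the corresponding $\Lambda$ and $\Pi$. For $b\in\Gamma$, let $E_b$ be the diagonal matrix on $Y$ with entries $E_b(x)=\mathbf 1[\langle b,x\rangle=0]-1/q$.

Suppose that $b$ is a non-zero multiple of some $a\in Y$. Restricting row $a$ to $Y$ and scaling it by $\Lambda$ gives a non-zero vector in the range of $\Pi$. This vector is an eigenvector of $E_b$ with eigenvalue $-1/q$. So for these $(q-1)|Y|$ values of $b$, the Frobenius norm satisfies $\|\Pi E_b\Pi\|^2\ge q^{-2}$.

On the other hand,
$$\|\Pi E_b\Pi\|^2=\sum_{x,y}|\Pi_{xy}|^2E_b(x)E_b(y).$$
Distinct vertices are linearly independent. Hence the average of $E_b(x)E_b(y)$ over $b\in\Gamma$ is $0$ for $x\ne y$, and it is $(q-1)/q^2$ for $x=y$. Summing over $b$, and using $\mathrm{tr}\,\Pi=\delta|Y|$, we get
$$\frac{(q-1)|Y|}{q^2}\ \le\ M\,\frac{q-1}{q^2}\sum_x\Pi_{xx}^2\ \le\ M\,\frac{q-1}{q^2}\,\theta\,\delta|Y|.$$
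Letting $\theta\to\delta$ gives $\delta\ge M^{-1/2}$. By (4), $r\ge nq^{-d/2}\ge q^{d/2}/(2q)$. ∎

## 3 One graph for all fields

We combine graphs from two characteristics, as in [18]. Using a join instead of a disjoint union avoids adding the two code lengths.

**Observation 3.1.** *If $G$ is the join of $G_1$ and $G_2$, then $\ell(G)\le\max\{\ell(G_1),\ell(G_2)\}$.*

Indeed, the sender pads the two codewords to the same length and broadcasts their XOR. Each receiver knows all the bits of the other part, so it can compute that part's codeword and remove it.

### 3.1 Proof of Theorem 1.2

Let $d=\lfloor k/\log_23\rfloor$ and $m=\lfloor(k-1)/2\rfloor$, and let $G$ be the join of $P_3(d)$ and $S_m$. By (4), $G$ has at most $3^d/2+4^m\le2^k$ vertices. The two parts have group codes of orders at most $3^d$ and $2^{2m+1}$, both of which are at most $2^k$. By (2) and Observation 3.1, $\ell(G)\le k$.

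The graph $G[t]$ contains $P_3(d)[t]$ and $S_m[t]$ as induced subgraphs. If $\mathbb K$ does not have characteristic $2$, then Proposition 2.2 gives
$$\mathrm{minrk}_{\mathbb K}(G[t])>t\,2^m\ge t\,2^{k/2-1}\ge t\,2^{k/3}/35.$$
If $\mathbb K$ has characteristic $2$, then Proposition 2.3 and the bound $3^d\ge2^k/3$ give
$$\mathrm{minrk}_{\mathbb K}(G[t])\ge\frac{t\,3^{d/3}}{24}\ge\frac{t\,2^{k/3}}{24\cdot3^{1/3}}\ge\frac{t\,2^{k/3}}{35}.$$ ∎

## 4 The Shannon capacity

### 4.1 Proof of Theorem 1.3

The construction is given by the next proposition.

**Proposition 4.1.** *Let $m,R,h$ be positive integers with $m(R-1)^2<2^h$. There is an explicit undirected graph $H$ on $hR^m$ vertices that has a group code of order $2^{h(m+2)}$ and satisfies $\alpha(H^h)\ge R^m$.*

To derive the theorem, take
$$m=\Big\lfloor\frac k{2\log_2k}\Big\rfloor-2,\qquad R=\lfloor\sqrt m\rfloor,\qquad h=\lceil2\log_2m\rceil.$$
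Then $m(R-1)^2<m^2\le2^h$. Also $h\le2\log_2k$, so $h(m+2)\le k$. Finally, $m\log_2R=(1/4+o(1))k$ and $h=(2+o(1))\log_2k$. This gives the stated number of vertices, and
$$\log_2c(H)\ge\frac{m\log_2R}h=\Big(\frac18-o(1)\Big)\frac k{\log_2k}.$$ ∎

### 4.2 Proof of Proposition 4.1

The vertices of $H$ are the pairs $(a,x)$ with $a\in[h]$ and $x\in\{0,\dots,R-1\}^m$. Two distinct vertices $(a,x)$ and $(b,y)$ are *non-adjacent* iff
$$a=b\qquad\text{and}\qquad\|x-y\|^2\equiv2^{a-1}\pmod{2^a}, \tag{11}$$
where $\|\cdot\|$ is the Euclidean norm.

Assign to the vertex $(b,y)$ the element
$$g_{(b,y)}=(1,\ y,\ \|y\|^2)\in\mathbb Z_{2^h}^{m+2}.$$
For a vertex $(a,x)$, define a homomorphism from this group to $\mathbb Z_{2^a}$ by
$$(u_0,u,u_1)\ \longmapsto\ (\|x\|^2-2^{a-1})\,u_0-2\langle x,u\rangle+u_1.$$
It sends $g_{(b,y)}$ to $\|x-y\|^2-2^{a-1}$. By (11), it vanishes on the element of every non-neighbor of $(a,x)$. It sends $g_{(a,x)}$ to $-2^{a-1}$, which is non-zero in $\mathbb Z_{2^a}$. We therefore have a group code of order $2^{h(m+2)}$.

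Now consider the $R^m$ vertices
$$\big((1,x),(2,x),\dots,(h,x)\big)$$
of $H^h$. If $x\ne y$, then $1\le\|x-y\|^2<2^h$. The largest power of $2$ dividing $\|x-y\|^2$ is then $2^{a-1}$ for some $a\in[h]$. By (11), the vertices $(a,x)$ and $(a,y)$ are distinct and non-adjacent. The $R^m$ tuples thus form an independent set. ∎

**Remark 4.2:** In terms of its number $n$ of vertices, the graph of Theorem 1.3 has $\ell(H)=O(\log n)$ and $c(H)\ge n^{\Omega(1/\log\log n)}$. Its code is linear over the single ring $\mathbb Z_{2^h}$, whereas by (1) every linear code for $H$ over a field needs at least $c(H)$ symbols.

## 5 Concluding remarks and open problems

- Among graphs with a group code of order at most $M$, the largest minrank over a field of characteristic other than $2$ is $\Theta(\sqrt M)$, by Propositions 2.1 and 2.2. Over $GF(2)$ we have only shown that it lies between $\Omega(M^{1/3})$ and $O(M^{1/2})$. In particular, the growth rate of $f_{3,GF(2)}(d)$ remains between $3^{d/3}$ and $3^{d/2}$.

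- Proposition 2.1 uses the group structure in an essential way. For arbitrary index codes, we do not know how to improve the exponent in the bound $\mathrm{minrk}_{\mathbb K}(G)\le2^{\ell(G)}$. Is $\mathrm{minrk}_{\mathbb K}(G)\le2^{(1/2+o(1))\ell(G)}$ for every graph?

- Is the logarithm in Theorem 1.3 necessary, or can $c(G)$ be $2^{\Omega(\ell(G))}$? For graphs with a group code of order at most $2^k$, Proposition 2.1 and (1) give $c(G)\le5\cdot2^{k/2}$.

- Our gaps are measured against $\ell(G)$, rather than against the number $n$ of vertices. They do not address the question in [18] of whether $\mathrm{minrk}_2(G)/\ell(G)$ can be within a polylogarithmic factor of $n$.

## References

[1] N. Alon, The Shannon capacity of a union, *Combinatorica* 18 (1998).

[2] N. Alon and E. Lubetzky, Privileged users in zero-error transmission over a noisy channel, *Combinatorica* 27 (2007).

[3] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, Index coding with side information, *Proc. FOCS* (2006).

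[4] F. Barthe, On a reverse form of the Brascamp–Lieb inequality, *Invent. Math.* 134 (1998).

[5] Y. Birk and T. Kol, Informed-source coding-on-demand (ISCOD) over broadcast channels, *Proc. INFOCOM* (1998).

[6] A. Blasiak, R. Kleinberg and E. Lubetzky, Lexicographic products and the power of non-linear network coding, arXiv:1108.2489.

[7] S. Chen, S. Chen, Z. Liang, S. Mao and J. Zuoning, Shannon capacity of finite graphs: from finite codes to product laws, arXiv:2612.24294.

[8] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, *J. Comput. System Sci.* 65 (2002).

[9] P. Frankl and R. M. Wilson, Intersection theorems with geometric consequences, *Combinatorica* 1 (1981).

[10] V. Grolmusz, Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs, *Combinatorica* 20 (2000).

[11] W. Haemers, On some problems of Lovász concerning the Shannon capacity of a graph, *IEEE Trans. Inform. Theory* 25 (1979).

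[12] G. Harder and M. S. Narasimhan, On the cohomology groups of moduli spaces of vector bundles on curves, *Math. Ann.* 212 (1975).

[13] I. Haviv, On minrank and the Lovász theta function, arXiv:1802.03920.

[14] D. R. Karger, P. N. Klein and R. E. Tarjan, A randomized linear-time algorithm to find minimum spanning trees, *J. ACM* 42 (1995).

[15] J. Katz and L. Trevisan, On the efficiency of local decoding procedures for error-correcting codes, *Proc. STOC* (2000).

[16] G. Kozma and A. Lev, Bases and decomposition numbers of finite groups, *Arch. Math.* 58 (1992).

[17] D. Leung, L. Mančinska, W. Matthews, M. Ozols and A. Roy, Entanglement can increase asymptotic rates of zero-error classical communication over classical channels, *Comm. Math. Phys.* 311 (2012).

[18] E. Lubetzky and U. Stav, Non-linear index coding outperforming the linear optimum, arXiv:0806.1919.

[19] R. Peeters, Orthogonal representations over finite fields and the chromatic number of graphs, *Combinatorica* 16 (1996).

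[20] D. P. Woodruff, A quadratic lower bound for three-query linear locally decodable codes over any field, *J. Comput. Sci. Technol.* 27 (2012).

[21] J. A. Zeiss, Hedetniemi's conjecture for Shannon OR-capacity: counterexamples and asymptotic separation, arXiv:2610.41977.
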